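# How Large Must the Venn Diagram Be? Sharp Thresholds at 3 and 4 for Scalable $k$-center Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far $k$-center fair clustering can scale. The input is $N$ points belonging to $l$ possibly overlapping protected groups. The goal is to form $k$ clusters of small radius in which the share of each group lies between given bounds. Harb and Lam (NeurIPS 2020) improved the approximation ratio from $4$ to $3$ with a linear program built on the Venn diagram of $k$ balls. That program can be exponential in $k$ or as large as the input.

We determine which ratios are possible with memory polynomial in $k$, $l$, $\log N$ and the number of group combinations.

- Ratio $4+\epsilon$ is possible in three passes, using linear programs of size independent of $N$. The previous streaming ratio in general metrics was $7+\epsilon$.
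- Ratio $3+\epsilon$ is possible in $O(\log N)$ passes, but no constant number of passes gives a ratio below $4$. For every ratio strictly between $3$ and $4$, the memory needed with $p$ passes is $N^{\Theta(1/p)}$.
- No ratio below $3$ is possible, even with polynomially many passes.

The lower bounds are unconditional and allow additive fairness violation $\sqrt N$. We also obtain a $(3+\epsilon)$-approximation running in time $O(Nk)$, as greedy $k$-center does, plus an additive polynomial in the parameters above.

## 1 Introduction and Prior Work

Classical $k$-center clustering is cheap. The greedy algorithm gives a $2$-approximation in time $O(Nk)$ [11], and a single pass with little memory gives ratio $2+\epsilon$ [14, 18]. Once the centers are known, every point goes to the nearest one.

Fairness makes this last step a global problem. Chierichetti et al. [8] asked that every cluster be balanced between two groups. Ahmadian et al. [1] and Bercea et al. [6] treated many disjoint groups, and obtained ratio $3$ with a small additive violation of the constraints. Bera et al. [4] allowed groups to overlap and obtained ratio $4$. The last three papers solve linear programs with at least one variable per point. Ratio $2$ is possible in time exponential in the parameters [12]. Quotas on the chosen *centers* [9] define a different problem, which we do not consider.

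The work closest to ours is that of Harb and Lam [15]. They observed that two points are interchangeable if they belong to the same groups and lie in the same *joiner*, that is, the same region of the Venn diagram of the balls around the centers. This gives ratio $3$ with a linear program on at most $\min(2^{k-1}k|I|,Nk)$ variables, where $I$ is the set of group combinations.

Smaller summaries have come at a price. Bera, Das, Galhotra and Kale [5] obtain ratio $7+\epsilon$ in two streaming passes and ratio $9$ in MapReduce. Ceccarello et al. [7] obtain $3+\epsilon$ with memory exponential in the doubling dimension. Wu et al. [23] obtain $3+\epsilon$ for disjoint groups in the massively parallel model.

We ask whether, in a general metric, the Venn diagram can be replaced by a summary of polynomial size. The answer changes exactly at the ratios of [4] and [15]. In the table, "poly" is polynomial in $k,l,|I|,1/\epsilon$ and $\log N$.

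| Ratio | Passes | Memory | Result |
|---|---|---|---|
| $4+\epsilon$ | $3$ | poly suffices | Theorem 1 |
| $3+\epsilon$ | $p\ge3$ | $N^{O(1/p)}\cdot$ poly suffices | Theorem 2 |
| below $4$ | any constant $p$ | $N^{\Omega(1/p)}$ is necessary, even when $k,l,\lvert I\rvert=N^{o(1)}$ | Theorem 3 |
| below $3$ | poly | $2^{k^{\Omega(1)}}$ is necessary | Theorem 4 |

Two observations drive the algorithms. First, a small sample of joiners describes, with no additive error, every reassignment in which each point leaves a small fraction of itself where it is. Second, at ratio $4$ there is an exactly fair assignment in which each point leaves a $1/k$ fraction at its nearest center. At ratio $3$ there need not be one, and we iterate instead.

Several tools are borrowed. Our sampling rates are in the style of the hypergraph sparsifiers of Soma and Yoshida [22]. Repeated sampling of a residual problem appears in Karger and Levine [16], and learning an allocation rule from a sample appears in Devanur and Hayes [10]. The lower bounds use pointer chasing [20, 17], multi-party disjointness [2], Nisan's complementary sets for set cover [19], and a hypergraph of Ruzsa–Szemerédi type [21].

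## 2 Preliminaries

Let $C$ be a multiset of $N$ points in a metric space, and let $F$ be the set of permitted centers. We take $F=C$ unless stated otherwise. The groups are $C_1,\dots,C_l\subseteq C$. The *signature* of a point is the set of indices of its groups. We write $I$ for the set of signatures that occur and $\Delta$ for the largest size of a signature, so $|I|\le(l+1)^\Delta$.

**Problem 1** (fair $k$-center [4]). Given $\alpha,\beta\in[0,1]^l$, choose at most $k$ centers from $F$ and assign each point to one of them, so that every cluster $Q$ satisfies
$$\beta_i|Q|\le |Q\cap C_i|\le\alpha_i|Q|\qquad\text{for all } i\in[l].$$
Minimize the largest distance from a point to its center.

We assume that the problem is feasible, and denote its optimum by $\lambda^*_\alpha$. The optimum without fairness constraints is $\lambda^*\le\lambda^*_\alpha$.

A *fractional assignment* to a set of centers $S$ is a matrix $x\ge0$ with $\sum_{b\in S}x_{v,b}=1$ for every $v\in C$. Its *radius* is the largest $d(v,b)$ with $x_{v,b}>0$. Its *counts* are the sums $N_{c,b}$ of $x_{v,b}$ over the points $v$ of signature $c$. Its *violation* is the least $\mathcal E\ge0$ such that
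$$\beta_i\sum_{c}N_{c,b}-\mathcal E\ \le\ \sum_{c\ni i}N_{c,b}\ \le\ \alpha_i\sum_cN_{c,b}+\mathcal E\qquad\text{for all } b\in S,\ i\in[l].\tag{1}$$
The violation is a convex function of $x$ and is at most $N$. An assignment is *fair* if its violation is $0$.

As in [4], we finish with iterative rounding in the manner of Beck and Fiala [3]. Appendix A gives the proof.

**Lemma 1.** *A fractional assignment $x$ of violation $\eta$ can be rounded to a random clustering that has expectation $x$ and always has violation at most $\eta+4\Delta+4$. The rounding involves only the split points, and takes time polynomial in the size of their description.*

**The streaming model.** The points arrive with their signatures, in the same arbitrary order in each pass. The algorithm can evaluate distances between points that it holds. By the end of its last pass it must have written every point and its center to a write-only output. We count this output pass. Points, distances and the bounds $\alpha_i,\beta_i$ take $O(\log N)$ bits each.

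For running times, a distance evaluation costs $O(1)$ and signatures are given as indices into $I$. Throughout, $0<\epsilon\le1$, and *poly* denotes a fixed polynomial in $k,l,|I|,1/\epsilon$ and $\log N$.

## 3 Definitions and Algorithm

We first ignore the groups and compute a set $S$ of at most $k$ centers, together with a number $r\ge\max_v d(v,S)$.

- The greedy algorithm gives $r\le2\lambda^*$ in time $O(Nk)$ [11].
- If $F\ne C$, moving each greedy center to its nearest facility gives $r\le3\lambda^*$, in additional time $O(k|F|)$.
- In a stream, one pass and poly memory give $r\le(2+\epsilon)\lambda^*$ [14, 18].

The *home* $\sigma(v)$ of a point $v$ is its nearest center in $S$. Part (a) of the next lemma is known [6, 15]. Part (b) explains the threshold at $4$.

**Lemma 2.**

*(a) If $F=C$, there is a fair assignment to $S$ of radius at most $r+\lambda^*_\alpha$.*

*(b) For any $F$, there is a fair fractional assignment $x$ to $S$ of radius at most $r+2\lambda^*_\alpha$ such that $x_{v,\sigma(v)}\ge1/k$ for every $v$.*

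*Proof.* Nonnegative combinations of fair clusters are fair. For (a), send each optimal cluster to the home of its center.

For (b), let $Q$ be an optimal cluster and let $H=\{\sigma(w):w\in Q\}$. Send a $1/|H|$ fraction of all of $Q$ to each center in $H$. For $v,w\in Q$ we have $d(v,\sigma(w))\le d(v,w)+r\le2\lambda^*_\alpha+r$. Finally, $\sigma(v)\in H$ and $|H|\le k$. ∎

To avoid a binary search over radii, round each $d(v,b)$, for $b\in S$, up to the nearest number of the form $d(\sigma(v),b)+j\epsilon r$ with $j\in\mathbb Z$. Since $|d(v,b)-d(\sigma(v),b)|\le r$, the rounded values lie in a set $\Lambda$ of size $O(k^2/\epsilon)$. In the rest of Sections 3 and 4, distances and radii are the rounded ones. They exceed the true ones by at most $\epsilon r$.

The algorithm keeps a small set $Z$ of *stored* points, which may be split between centers. Every other point is assigned wholly to one center. The *class* $U_{c,a}$ consists of the unstored points of signature $c$ currently assigned to $a$.

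> **Algorithm 1.** Parameters: $\theta\in(0,1)$ and targets $\eta_1,\dots,\eta_T$.
>
> 1. Compute $S$ and $r$. Assign every point to its home, and set $Z=\emptyset$.
> 2. For $t=1,\dots,T$:
>    - Draw a joiner sample for every class and every $\lambda\in\Lambda$ (Definition 1).
>    - Solve $\mathrm{LP}(\lambda,\eta_t)$ for the least $\lambda\in\Lambda$ at which it is feasible (Definition 2).
>    - Reassign the points according to the solution (Section 3.2).
> 3. Round the stored points by Lemma 1.

### 3.1 The sampled frequency-distributor LP

Put
$$\gamma=\frac{\theta}{4k},\qquad m=\Big\lceil k\gamma^{-2}\ln\big(40\,Tk^22^k|I||\Lambda|\big)\Big\rceil .$$
Fix a class $U$ and a radius $\lambda$. The set $J(v)=\{b\in S:d(v,b)\le\lambda\}$ names the joiner containing $v$. Let $U(b)=\{v\in U:b\in J(v)\}$ and $n_b=|U(b)|$.

**Definition 1.** For each $b$ with $n_b>0$, draw $m$ independent uniform points from $U(b)$. Keep a draw $u$ only if $b$ has the smallest $n_b$ among the centers in $J(u)$, with ties broken in a fixed order. Give it weight $w_u=n_b/m$. The kept draws form the *joiner sample* $\hat U$.

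For an ordering $\pi$ of $S$, let $g^\pi_b$ be the number of points $v\in U$ for which $b$ is the first element of $J(v)$ under $\pi$. Let $\hat g^\pi_b$ be the total weight of the draws in $\hat U$ with this property.

**Lemma 3.** *In each round, with probability at least $1-1/(20T)$, we have $|g^\pi_b-\hat g^\pi_b|\le\gamma n_b$ for all $U,\lambda,\pi$ and $b$.*

*Proof.* See Appendix B. ∎

The error is relative to $n_b$, not to $|U|$. This will let us repair it using points that can reach $b$.

The vectors $g^\pi$ describe all assignments of the class. Suppose each $v\in U$ is distributed over $J(v)$. The possible vectors of totals form a polytope, and a generic linear function is maximized on it by sending each point to its best reachable center. Hence **every vector of totals is a convex combination of the vectors $g^\pi$**.

The same holds for $\hat U$ and the vectors $\hat g^\pi$. This polytope has dimension less than $k$, and we can optimize over it. So a combination of at most $k$ orderings can be found in polynomial time, by the algorithmic form of Carathéodory's theorem [13].

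**Definition 2.** The program $\mathrm{LP}(\lambda,\eta)$ has the following nonnegative variables:

- $x_{v,b}$, for $v\in Z$ and $b\in J(v)$;
- $y_{u,b}$, for each class $U$, each $u\in\hat U$ and $b\in J(u)$;
- a *quota* $f_{U,b}$, for each class $U$ and $b\in S$.

They must satisfy
$$\sum_bx_{v,b}=1,\qquad \sum_by_{u,b}=w_u,\qquad f_{U,b}\le(1-\theta)\sum_{u\in\hat U}y_{u,b}+\gamma\,|U(b)|.\tag{2}$$
In addition, (1) must hold with $\mathcal E=\eta$ for the counts
$$N_{c,b}=\sum_{\substack{v\in Z\\ \text{of signature }c}}x_{v,b}\ +\ |U_{c,b}|\ +\ \sum_{a\in S}f_{U_{c,a},\,b}\ -\ \sum_{a\in S}f_{U_{c,b},\,a}.\tag{3}$$

Thus $f_{U,b}$ is the mass that $U$ sends to $b$, and the rest of $U$ stays where it is. In the next two lemmas we assume that the event of Lemma 3 holds.

**Lemma 4.** *Let $x^\circ$ be the current assignment and $\bar x$ any fractional assignment, both of radius at most $\lambda$. If $(1-\theta)\bar x+\theta x^\circ$ has violation at most $\eta$, then $\mathrm{LP}(\lambda,\eta)$ is feasible.*

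*Proof.* Assign the stored points by $(1-\theta)\bar x+\theta x^\circ$. For a class $U$, write its vector of totals under $\bar x$ as a convex combination $g=\sum_\pi\mu_\pi g^\pi$. Let $y$ apply the same mixture of orderings to $\hat U$, and put $f_{U,b}=(1-\theta)g_b$.

Lemma 3 gives $g_b\le\sum_uy_{u,b}+\gamma n_b$, so (2) holds. A mass of $\theta|U|$ stays in place. Hence (3) gives exactly the counts of $(1-\theta)\bar x+\theta x^\circ$. ∎

### 3.2 Randomized Assignment

Conversely, any solution of the sampled program can be realized *exactly* on the full input. Put $n_0=20Tk^2|I|/\gamma^2$.

**Lemma 5.** *Given a solution of $\mathrm{LP}(\lambda,\eta)$, with probability at least $1-1/(20T)$ one scan of the points produces an assignment whose counts are exactly (3). Its radius is at most the larger of $\lambda$ and the previous radius. At most $k^2|I|(n_0+1)$ points are added to $Z$.*

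*Proof.* The stored points follow the variables $x$. Fix a class $U$, let $\hat g_b=\sum_{u\in\hat U}y_{u,b}$, and write $\hat g=\sum_\pi\mu_\pi\hat g^\pi$ with at most $k$ orderings. Each $v\in U$ chooses at most one of the following options.

- For each $\pi$, with probability $(1-\theta)\mu_\pi$, it offers itself to the first element of $J(v)$ under $\pi$, if there is one.
- For each $b$, with probability $\theta/k=4\gamma$, it offers itself to $b$, provided that $b\in J(v)$.

Round these probabilities down to multiples of $1/M$, for a prime $M>\max(N,2k/\gamma)$. Make the choices by applying a random affine function modulo $M$ to the position of $v$ in the input. The choices are then pairwise independent and can be reproduced later.

The rounding lowers the probability of an offer to $b$ by at most $\gamma$. By Lemma 3 and (2), the expected mass offered to $b$ is therefore at least
$$(1-\theta)(\hat g_b-\gamma n_b)+4\gamma n_b-\gamma n_b\ \ge\ (1-\theta)\hat g_b+2\gamma n_b\ \ge\ f_{U,b}+\gamma n_b .$$

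Call $v$ *rare* if $n_b\le n_0$ for some $b\in J(v)$. A rare point does not choose at random. Instead, it offers each center a fraction of itself equal to the probability of that offer. This leaves the expectations unchanged.

If $n_b\le n_0$, the mass offered to $b$ is now deterministic, and so it is at least $f_{U,b}$. Otherwise its variance is at most $n_b$. By Chebyshev's inequality it falls below $f_{U,b}$ with probability at most $1/(\gamma^2n_0)$. There are at most $k^2|I|$ pairs $(U,b)$, so all quotas are covered with the stated probability.

Center $b$ accepts offers from $U$ in order of arrival until it has exactly $f_{U,b}$. Mass that is not accepted stays where it was. This yields the counts (3), and mass moves only to centers within distance $\lambda$.

We store the rare points, at most $kn_0$ per class. We also store the points whose offer was accepted in part, at most $k$ per class. All other points remain whole. ∎

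## 4 Analysis

In both theorems, Lemmas 3 and 5 succeed in all rounds with probability at least $0.9$, and we assume that they do. Appendix D establishes the bounds on time, passes and memory.

### 4.1 $(4+\epsilon)$-Approximation

**Theorem 1.** *With probability at least $0.9$, one round of Algorithm 1 finds a fair fractional assignment of radius at most $(4+\epsilon)\lambda^*_\alpha$. The output clustering is then fair in expectation and has violation at most $4\Delta+4$.*

*The numbers of LP variables and constraints are polynomial in $k,l,|I|,1/\epsilon$ and independent of $N$. The algorithm can be run in time $O(Nk)+\mathrm{poly}$, or in three passes with poly memory.*

*If $F\ne C$, the ratio is $5+\epsilon$ and the time is $O((N+|F|)k)+\mathrm{poly}$.*

*Proof.* Take $T=1$, $\theta=1/(k+1)$ and $\eta_1=0$. Let $x$ be the assignment of Lemma 2(b), and let $\lambda\in\Lambda$ be its radius. Let $x^\circ$ be the assignment to homes.

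Since $x\ge\theta x^\circ$, the matrix $\bar x=(x-\theta x^\circ)/(1-\theta)$ is a fractional assignment, and both $\bar x$ and $x^\circ$ have radius at most $\lambda$. By Lemma 4, $\mathrm{LP}(\lambda,0)$ is feasible. By Lemma 5, the algorithm finds a fair assignment of radius at most
$$\lambda\le(1+\epsilon)r+2\lambda^*_\alpha .$$
Substitute the bound on $r$, rescale $\epsilon$, and apply Lemma 1. ∎

For $F\neq C$ this matches the ratio $5$ of [15] up to $\epsilon$, with an LP of polynomial size.

### 4.2 $(3+\epsilon)$-Approximation

**Theorem 2.** *Let $1\le T\le\lceil\log_2N\rceil$. With probability at least $0.9$, $T$ rounds of Algorithm 1 find a fractional assignment of radius at most $(3+\epsilon)\lambda^*_\alpha$ and violation at most $1/N$. The output clustering then has violation at most $4\Delta+5$.*

*The algorithm can be run in $T+2$ passes with memory $N^{O(1/T)}\cdot\mathrm{poly}$. For a suitable absolute constant $T$, it can be run in time $O(Nk)+\mathrm{poly}$.*

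*Proof.* Take $\theta=1/\lceil N^{2/T}\rceil$ and $\eta_t=\theta^tN$. Let $\bar x$ be the fair assignment of Lemma 2(a). Let $\lambda\in\Lambda$ be the larger of its radius and the radius of the assignment to homes. Then $\lambda\le(1+\epsilon)r+\lambda^*_\alpha$.

We claim that after round $t$ the radius is at most $\lambda$ and the violation is at most $\eta_t$. This holds for $t=0$. Suppose it holds for the assignment $x^\circ$ after round $t-1$. By convexity, $(1-\theta)\bar x+\theta x^\circ$ has violation at most $\theta\eta_{t-1}=\eta_t$. By Lemma 4, $\mathrm{LP}(\lambda,\eta_t)$ is feasible, so round $t$ uses a radius of at most $\lambda$. Lemma 5 completes the induction.

Finally, $\eta_T\le1/N$. Rescale $\epsilon$ and apply Lemma 1. ∎

## 5 Lower Bounds

Here a *$\rho$-approximation* is a randomized streaming algorithm that, with probability at least $2/3$, outputs a clustering with at most $k$ centers from $C$, radius at most $\rho\lambda^*_\alpha$, and violation at most $\sqrt N$. Its running time is unrestricted. In all our instances $4\Delta+5\le\sqrt N$.

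**Theorem 3.** *Fix $p\ge1$ and $\rho<4$. Every $p$-pass $\rho$-approximation needs $N^{1/(4p+1)-o(1)}$ bits of memory, on a family of instances with $k,l,|I|\le2^{O(\sqrt{\log N})}$.*

**Theorem 4.** *Fix $\rho<3$. Every $p$-pass $\rho$-approximation with $s$ bits of memory has $ps\ge2^{k^{\Omega(1)}}$, on a family of instances with $k\to\infty$ and $l,|I|,\log N\le k^{O(1)}$.*

### 5.1 Common tools

In both proofs the metric is the shortest-path metric of a fixed unweighted graph, truncated at $4$. The inputs of a communication problem determine which vertices carry points.

The players simulate the algorithm by passing on its memory. They also pass on the largest distance assigned so far, so the last player learns the output radius. It therefore suffices to establish two properties:

- Yes-instances have $\lambda^*_\alpha\le1$.
- No-instances have no clustering with violation at most $\sqrt N$ and radius at most $3$ (for Theorem 3) or at most $2$ (for Theorem 4).

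**Items.** We use a set of *commodities*. An *item* is a pair of points at one location, called its first and second point. An item is neutral, or it is red or blue for one commodity $e$. The groups are as follows.

- The group $C_0$ consists of all first points, with $\alpha_0=\beta_0=1/2$.
- For each $e$, the group $C_e$ is obtained from $C_0$ by adding the second points of $e$-red items and removing the first points of $e$-blue items. It has $\alpha_e=1/2$ and $\beta_e=0$.
- One unconstrained group contains every point.

Call the points added to form $C_e$ the *$e$-red points*, and those removed the *$e$-blue points*. Both $l$ and $|I|$ are at most linear in the number of commodities.

**Lemma 6.** *A cluster of whole items is fair if, for every $e$, it has at least as many $e$-blue as $e$-red items. Conversely, if some clusters together contain at least $W$ more $e$-red than $e$-blue points, the violation is at least $W/(2k)$.*

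*Proof.* In a cluster $Q$, the number of $e$-red points minus the number of $e$-blue points is $|Q\cap C_e|-|Q\cap C_0|$. If $Q$ consists of whole items, then $|Q\cap C_0|=|Q|/2$, which gives the first claim. If the violation is $\mathcal E$, this difference is at most $2\mathcal E$ in every cluster, which gives the second. ∎

**Lemma 7.** *For integers $R\ge2$ and $D\ge1$, there is a hypergraph with $R$ parts of size $n=(RD^2+1)^2$ such that:*

1. *each edge has one vertex in each part, and the edges split into $D+1$ perfect matchings;*
2. *two edges share at most one vertex;*
3. *there is no triangle, that is, no three edges meet pairwise in three distinct vertices.*

*Proof.* See Appendix C. ∎

We call the parts of this hypergraph *roles*.

### 5.2 Ratios below 4: proof of Theorem 3

Let $h=2p$. In pointer chasing, Alice and Bob hold functions $\psi_A,\psi_B:[B]\to[B]$. Set $z_1=\psi_A(1)$ and $z_{t+1}=\psi_t(z_t)$, where $\psi_t=\psi_B$ for odd $t$ and $\psi_t=\psi_A$ for even $t$. Any $h$-round protocol in which Alice speaks first, and which finds the parity of $z_{h+1}$ with error at most $1/3$, communicates $\Omega(B/h)$ bits [17, Corollary 1.3].

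Let $q\to\infty$, and put $\kappa=(h+1)q$ and $B=2^{\kappa q}$. Identify $[B]$ with $[2^\kappa]^q$. Change the last function $\psi_h$ so that it returns $(1,\dots,1)$ in place of an odd value and $(2,\dots,2)$ in place of an even value. The yes-instances are those with $z_{h+1}=(1,\dots,1)$.

**Step 1: a matching problem that follows the pointers.** The roles are the triples $(t,i,j)\in[h+1]\times[q]\times[2^\kappa]$, so $R=\kappa2^\kappa$. Let $\mathcal R_t$ be the set of roles with first coordinate $t$, and let
$$X_t(u)=\{(t,i,u_i):i\in[q]\}.$$
Put $W=B^{h+1}$ and $W_t=(B-1)^{h-t}W$.

Consider the following list of items, each with a set of *admissible* roles. Here $i$ ranges over $[q]$ and $u$ over $[B]$.

| Level | Color | Number | Admissible roles |
|---|---|---|---|
| $0$ | red | $W_0$ for each $i$ | $(1,i,(z_1)_i)$ |
| $1\le t\le h$ | red for even $t$, blue for odd $t$ | $W_t$ for each $(u,i)$ | $\mathcal R_t\setminus X_t(u)$, and $(t+1,i,\psi_t(u)_i)$ |
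| $h+1$ | blue | $W_h$ for each $i$ | $(h+1,i,1)$ |

**Lemma 8.** *In a yes-instance, the items can be sent to admissible roles in $X=\bigcup_tX_t(z_t)$ so that every role receives equally many red and blue items.*

*In a no-instance, there is a set $Y$ of roles such that the red items with all admissible roles in $Y$ outnumber, by at least $W$, the blue items with some admissible role in $Y$.*

*Proof.* In a yes-instance, send levels $0$ and $h+1$ to their only admissible roles. At a level $1\le t\le h$, send the items with $u=z_t$ forward. This gives $W_t$ items to each role of $X_{t+1}(z_{t+1})$.

For $u\ne z_t$, let $i'$ be the first index, cyclically from $i$, at which $u$ and $z_t$ differ. Send the items $(u,i)$ to $(t,i',(z_t)_{i'})$. By cyclic symmetry, each role of $X_t(z_t)$ receives $(B-1)W_t=W_{t-1}$ items from level $t$. It also receives $W_{t-1}$ items of the opposite color from level $t-1$. Each role of $X_{h+1}(z_{h+1})$ receives $W_h$ items of each color.

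In a no-instance, take
$$Y=\bigcup_{t\text{ odd}}X_t(z_t)\ \cup\ \bigcup_{t\text{ even}}\big(\mathcal R_t\setminus X_t(z_t)\big).$$
The items of level $0$, and those of even levels with $u=z_t$, are confined to $Y$. They number $q(W_0+W_2+\dots+W_h)$. A blue item can reach $Y$ only if it has an odd level $t<h$ and $u\ne z_t$. These items number $q(W_0+W_2+\dots+W_{h-2})$. The difference is $qW$. ∎

**Step 2: the clustering instance.** We must stop a center from serving several roles at radius $3$. To do so, we use many copies of the list, so that $k$ centers cannot help all of them.

Apply Lemma 7 with $D=2^{3\kappa}$. Set aside one perfect matching, and let the other $nD$ edges be the commodities. Put $k=(2\kappa+1)n$. Fix signs $\chi(v,w,e)\in\{+,-\}$, to be chosen below, for every commodity $e$, vertex $v\in e$ and sequence $w\in[B]^h$.

The graph has three kinds of vertices.

- There is a *gate* $(v,w,\tau)$ for each hypergraph vertex $v$, each $w\in[B]^h$ and each sign $\tau$. We say that it lies *on* $v$.
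- Each edge of the matching set aside has a *hub*, adjacent to all gates on the vertices of that edge.
- Each commodity $e$ has a *site* $(e,A)$ for every possible admissible set $A$. It is adjacent to the gates $(v,w,\chi(v,w,e))$ for which $v\in e$ has its role in $A$.

For each commodity $e$, place a copy of the list from Step 1, putting the items with admissible set $A$ at the site $(e,A)$. Place a neutral item at every hub. In addition:

- Alice places a neutral item at $(v,w,+)$ if $w_1=z_1$, if $w_{t+1}=\psi_t(w_t)$ for all even $t<h$, and if $\psi_h(w_h)=(1,\dots,1)$.
- Bob places a neutral item at $(v,w,-)$ if $w_{t+1}=\psi_t(w_t)$ for all odd $t<h$.

Two *complementary* gates $(v,w,+)$ and $(v,w,-)$ are both occupied exactly when the instance is a yes-instance and $w=(z_1,\dots,z_h)$.

Each item depends on the input of at most one player. The total numbers of red and blue items do not depend on the inputs, and they are equal by Lemma 8. Hence the whole input is always a fair cluster, and the instance is feasible.

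Say that a gate $(v,w,\tau)$ *touches* the commodity $e$ if $v\in e$ and $\chi(v,w,e)=\tau$.

**Lemma 9.** *For large $q$, the signs can be chosen so that every set of at most $k$ gates with no complementary pair leaves more than $k$ commodities untouched.*

*Proof.* Choose the signs independently and uniformly, and fix such a set. Let $d_e$ be the number of its gates on vertices of $e$. The average of $d_e$ over the commodities is at most $kD/(nD)=2\kappa+1$.

Commodity $e$ is untouched with probability $2^{-d_e}$, independently of the others. By convexity, the expected number of untouched commodities is at least $nD2^{-2\kappa-1}=n2^{\kappa-1}$, which exceeds $2k$. By the Chernoff bound, the number is at most $k$ with probability at most $\exp(-n2^{\kappa-4})$.

There are $2RnB^h=2^{O(\kappa^2)}$ gates, and hence $2^{O(\kappa^3n)}$ sets. A union bound finishes the proof. ∎

**Step 3: yes-instances.** Let $w=(z_1,\dots,z_h)$. Open the $n$ hubs. Also open both gates $(v,w,\pm)$ for each of the $\kappa n$ vertices $v$ with role in $X$. This uses $k$ centers.

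Send the neutral items to the hubs. Suppose Lemma 8 sends an item of commodity $e$ to the role of $v\in e$. Assign that item to the gate $(v,w,\chi(v,w,e))$. The radius is $1$, and the clustering is fair by Lemma 6.

**Step 4: no-instances.** Consider any clustering of radius at most $3$. Its centers are input points, so they include no complementary gates. By Lemma 9, some commodity $e$ is untouched by the gates among the centers and has no center at any of its sites.

We claim that, for each center, all paths of length at most $3$ from it to sites of $e$ have their last gate on the same vertex of $e$. The graph is bipartite, with the gates on one side. There are two cases.

- *The center is a hub or site of an edge $e'\ne e$.* The path has length $2$, and its gate lies on the unique vertex of $e\cap e'$.
- *The center is a gate on a vertex $v_0$.* It is not adjacent to a site of $e$. So the path has length $3$. It visits a hub or site of some edge $e'\neq e$ containing $v_0$, and then a gate on the vertex $v\in e\cap e'$. If $v_0\in e$, then $v=v_0$. If $v_0\notin e$, two paths with different vertices $v$ would use different edges $e'$, and these would form a triangle with $e$.

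This proves the claim. Label each cluster that contains points from sites of $e$ by the role of this vertex. The label is admissible for every item of commodity $e$ that has a point in the cluster.

By Lemma 8, the clusters with labels in $Y$ contain at least $W$ more $e$-red than $e$-blue points. By Lemma 6, the violation is at least $W/(2k)$.

**Step 5: parameters.** We have $k,l,|I|\le2^{O(\kappa)}=B^{o(1)}$ and $N=B^{2h+1+o(1)}$. Thus $W/(2k)=B^{h+1-o(1)}>\sqrt N$. Also $\log N=\Theta(\kappa^2)$, so $k,l,|I|\le2^{O(\sqrt{\log N})}$.

Put Alice's items first in the stream. A $p$-pass algorithm with $s$ bits then gives an $h$-round protocol with $O(hs)$ bits. Therefore
$$s=\Omega(B/h^2)=N^{1/(4p+1)-o(1)}.\qquad\blacksquare$$

### 5.3 Ratios below 3: proof of Theorem 4

We reduce from $q$-party disjointness. The players hold sets $Q_1,\dots,Q_q\subseteq[K]$. In a no-instance these sets are pairwise disjoint. In a yes-instance they all share one element and are otherwise disjoint. Distinguishing the two cases with error at most $1/3$ takes $\Omega(K/q^2)$ bits, in any number of rounds [2].

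The roles are now the cells of $[q]\times[q]$, so $R=q^2$. For each $w\in[K]$ we fix a partition $[q]=A_w^+\cup A_w^-$ and a *codeword* $X(w)$, consisting of one role from each row.

A *piece* is either a single role or a set $\{i\}\times A_w^\tau$, labeled by $(i,w,\tau)$. The pieces labeled $(i,w,+)$ and $(i,w,-)$ are *complementary*.

**Lemma 10.** *There is a constant $c>0$ such that, for large $q$ and $K=\lfloor2^{cq}\rfloor$, the partitions and codewords can be chosen with the following property. If $O$ is a union of at most $4q$ pieces, no two of them complementary, then $O$ misses some role, and $X(w)\subseteq O$ holds for fewer than $q$ indices $w$.*

*Proof.* See Appendix C. ∎

**The instance.** Apply Lemma 7 with $D=(4q+1)R$. Take the edges of $D$ of the matchings as commodities, and divide them arbitrarily into $Rn$ *systems* of $4q+1$ commodities each. Put $k=4qRn$.

The graph is bipartite. Its left side has one *hub*, a *machine* for each hypergraph vertex, and a *bridge* for each system and role. Its right side has the following vertices in each system.

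- For each commodity $e$ and each role, there is a *port*. It is adjacent to the machine of $e$ and the bridge of the system that have this role.
- For each commodity $e$ and nonempty set $A$ of roles, there is a *site* $(e,A)$. It is adjacent to the machines of $e$ with roles in $A$.
- For each bridge there is a *depot*, adjacent to that bridge and to the hub.
- For each $(i,w,\tau)$ there is a *gate*. It is adjacent to the hub and to the bridges of the system with roles in $\{i\}\times A_w^\tau$.

Let $W=2^{q^3}$ and $W'=q2^RW$. The items are placed as follows.

- Every left vertex holds a neutral item.
- Every port of $e$ holds $W'$ red and $W'$ blue items of commodity $e$.
- Every depot holds $W'$ blue items of each commodity in its system.
- Player 1 places a neutral item at every gate $(i,w,+)$ with $w\in Q_1$. Player 2 does so at every gate $(i,w,-)$ with $w\in Q_2$.
- For every nonempty $A$ that meets all codewords $X(w)$ with $w\in Q_t$, and for every $e$, player $t$ places $W$ red items of commodity $e$ at $(e,A)$.

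The sites of one commodity hold at most $W'$ items in total. Hence the whole input is a fair cluster, and the instance is feasible.

**Yes-instances.** Let $w$ be the common element. Open the hub and all machines. In each system, open the $q$ bridges with roles in $X(w)$ and the $2q$ gates $(i,w,\pm)$. This uses $1+Rn+3qRn\le k$ centers.

Every occupied site is adjacent to a machine with role in $X(w)$, and sends its items there. A port with role in $X(w)$ sends its blue items to its machine. It sends its red items to its bridge, which also receives the items of its depot. Every other port sends all its items to its machine.

The remaining depots and all gates send their items to the hub. The neutral item of each bridge goes to an adjacent open gate, and those of the hub and the machines stay in place. The radius is $1$, and the clustering is fair by Lemma 6.

**No-instances.** Consider any clustering of radius at most $2$. Some system has at most $4q$ centers on its bridges and right vertices. One of its commodities, $e$, has no center at any of its sites.

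Let $O$ be the set of roles whose bridge in this system is within distance $1$ of a center. Then $O$ is a union of at most $4q$ pieces. No two of them are complementary, because $Q_1\cap Q_2=\emptyset$.

The sets $Q_t$ are disjoint, so by Lemma 10 some player has no codeword inside $O$. The complement $A$ of $O$ is nonempty and meets all the codewords of that player. Hence the site $(e,A)$ holds at least $W$ red items. Call this site, and the ports of $e$ with roles in $A$, *critical*.

We claim that a center within distance $2$ of a critical vertex can reach $e$-blue points only at critical ports.

For a center $o$, let $\Gamma(o)$ be the set of left vertices within distance $1$ of $o$. The right vertices within distance $2$ of $o$ are exactly the neighbors of $\Gamma(o)$. Suppose one of them is critical. By the definition of $O$, the set $\Gamma(o)$ contains no bridge of our system with role in $A$. So it contains a machine $v$ of $e$ with role in $A$. There are three cases.

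- If $o=v$, then $\Gamma(o)=\{v\}$.
- If $o$ is a site, it belongs to a commodity $e'\ne e$. Then $\Gamma(o)$ consists of machines of $e'$, and only $v$ among them belongs to $e$.
- If $o$ is a port, then $\Gamma(o)$ consists of $v$ and a bridge with role in $A$. That bridge must belong to another system.

The $e$-blue points lie at the ports of $e$ and the depots of our system. In each case, the only such vertex adjacent to $\Gamma(o)$ is the port of $e$ at $v$, which is critical. This proves the claim.

The clusters that contain points from critical vertices therefore have at least $W+|A|W'$ red points and at most $|A|W'$ blue points of commodity $e$. By Lemma 6, the violation is at least $W/(2k)$.

**Parameters.** We have $k=q^{\Theta(1)}$, $l,|I|\le q^{O(1)}$ and $N=2^{q^3+O(q^2)}$. Thus $W/(2k)>\sqrt N$. Simulating the algorithm costs $O(pqs)$ bits, so
$$ps=\Omega(K/q^3)=2^{k^{\Omega(1)}}.\qquad\blacksquare$$

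## 6 Conclusion

With polynomial memory, fair $k$-center has three regimes. Above ratio $4$, one sample of the Venn diagram is enough. Between $3$ and $4$, the sample must be redrawn, and $p$ passes cost memory $N^{\Theta(1/p)}$. Below $3$, even polynomially many passes do not suffice. In terms of running time, ratio $3+\epsilon$ costs the same as greedy $k$-center, up to a constant factor, once $N$ exceeds a polynomial in the other parameters.

Some questions remain. Our lower bounds use heavily overlapping groups, and the thresholds may be smaller for disjoint groups. We do not settle the ratios exactly equal to $3$ and $4$, or the best ratio in two passes. Our polynomials also have high degree: the bound on the number of LP variables in Theorem 1 is about $k^9|I|$. We have not evaluated the algorithm experimentally.

## 7 Broader Impact

Cheaper fair clustering could allow representation constraints to be enforced on data sets where they are now dropped for reasons of cost. The guarantees concern only the listed groups and the chosen bounds $\alpha$ and $\beta$. Our reassignment step may also treat similar individuals differently, depending on chance and on their order of arrival. This matters wherever cluster membership affects a person's outcome.

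## Appendix A

*Proof of Lemma 1.* Call $x_{v,b}$ *floating* if $0<x_{v,b}<1$. Suppose there are $\Phi>0$ floating variables. For each center, consider the sum giving its total mass and the $l$ sums giving its mass from each group. Each variable occurs in at most $\Delta+1$ of these sums.

Hold fixed the total of each split point. This gives at most $\Phi/2$ equations. Also hold fixed each of the sums above that has more than $2\Delta+2$ floating variables. This gives fewer than $\Phi/2$ equations.

Some nonzero direction on the floating variables preserves all these equations. Move forward or backward along it until a variable reaches $0$ or $1$, with the two probabilities chosen so that the expected move is zero. Repeat until no variable is floating.

The expectation of $x$ is preserved and its support never grows. A sum can change only once it has at most $2\Delta+2$ floating variables, so it changes by at most $2\Delta+2$. Since $\alpha_i,\beta_i\le1$, the violation grows by at most $4\Delta+4$. ∎

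## Appendix B

*Proof of Lemma 3.* Fix $U,\lambda,\pi$ and $b$. We may assume $n_b>0$, since otherwise both quantities are zero.

A point $v$ with $J(v)\ne\emptyset$ can be kept only when it is drawn for one particular center. Its expected total weight in $\hat U$ is therefore $1$. Hence $\mathbb E\,\hat g^\pi_b=g^\pi_b$.

A draw $u$ from $U(b')$ contributes to $\hat g^\pi_b$ only if it is kept and $b\in J(u)$. This forces $n_{b'}\le n_b$. So $\hat g^\pi_b$ is a sum of at most $km$ independent variables, each lying in $[0,n_b/m]$. Hoeffding's inequality gives
$$\Pr\big[\,|\hat g^\pi_b-g^\pi_b|>\gamma n_b\,\big]\le2\exp(-2\gamma^2m/k).$$

Both quantities depend on $\pi$ only through the set of centers preceding $b$. There are thus at most $k|I|\cdot|\Lambda|\cdot k2^k$ events. The claim follows from a union bound and the choice of $m$. ∎

## Appendix C

*Proof of Lemma 7.* Let $P=RD^2+1$, and take the vertex set $[R]\times\mathbb Z_P^2$. For each $x\in\mathbb Z_P^2$ and each *direction* $y=(j,j^2)$ with $0\le j\le D$, take the edge $\{(i,x+iy):i\in[R]\}$. The edges of one direction form a perfect matching.

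Suppose edges of directions $y,y'$ meet in two parts $i\ne i'$. Then $(i-i')(y-y')\equiv0\pmod P$. Both coordinates have absolute value less than $P$, so $y=y'$ and the edges coincide.

The three vertices of a triangle lie in distinct parts $i_1<i_2<i_3$. The directions of its edges satisfy
$$(i_2-i_1)y+(i_3-i_2)y'\equiv(i_3-i_1)y''\pmod P.$$
The coordinates of both sides lie in $[0,P)$, so equality holds over the integers. Strict convexity of the parabola gives $y=y'=y''$. But distinct edges of one direction are disjoint, a contradiction. ∎

*Proof of Lemma 10.* Choose the partitions independently and uniformly. Fix at most $8$ pieces in one row, no two of them complementary. Each role of that row that is not itself one of the pieces is uncovered with probability at least $2^{-8}$, independently of the others. So at least $q/512$ roles of the row are uncovered, except with probability $\exp(-\Omega(q))$.

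All rows use the same partitions, so there are at most $(2K+q+1)^8$ choices of pieces to consider. For small $c$, we can therefore fix partitions for which this bound always holds.

Now choose the codewords independently and uniformly, and fix $O$ as in the statement. At least $q/2$ rows contain at most $8$ of its pieces. In particular, $O$ misses some role. A given codeword lies in $O$ with probability at most $(1-1/512)^{q/2}\le\exp(-q/1024)$. Hence $q$ given codewords all lie in $O$ with probability at most $\exp(-q^2/1024)$.

The number of ways to choose the pieces and the $q$ indices is at most
$$(2qK+q^2+1)^{4q}K^q=2^{5cq^2+O(q\log q)}.$$
For small $c$, a union bound finishes the proof. ∎

## Appendix D: Runtime Analysis

**The linear programs.** Each program has $O(k^3m|I|+k|Z|)$ variables, and $O(k^2m|I|+|Z|+kl)$ constraints besides nonnegativity. By Lemma 5, $|Z|\le Tk^2|I|(n_0+1)$.

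Stored points are assigned afresh in each program, and all other points are whole. The coefficients therefore do not involve earlier LP solutions, and bit lengths do not compound from round to round.

Solving the programs, finding the orderings and processing the stored points thus take time and memory $\theta^{-O(1)}\cdot\mathrm{poly}$. In Theorem 1 we have $1/\theta=k+1$, and $Z$ is empty when the programs are solved, so their dimensions do not depend on $N$. In Theorem 2 we have $1/\theta\le2N^{2/T}$.

**Time.** Computing $S$, the homes and all rounded distances takes time $O(Nk)$. In each round, for each class and center, we put the points of the class into buckets according to their rounded distance to that center. This takes time $O(Nk)+\mathrm{poly}$ in total.

Each set $U(b)$, for each $\lambda$, is a union of buckets. Its size and its samples can therefore be obtained without another scan. In Lemma 5, a point that is not rare selects one option and evaluates it in time $O(k)$.

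The total time is $O(TNk)+\theta^{-O(1)}\cdot\mathrm{poly}$. This gives the bound in Theorem 1. In Theorem 2, a large enough constant $T$ makes the second term at most $\sqrt N\cdot\mathrm{poly}\le N+\mathrm{poly}^2$.

**Passes and memory.** The first pass finds $S$, $r$, $N$ and $I$. For every completed round we keep its radius, the numbers $n_b$, the orderings, the probabilities, the quotas and the affine function.

From these data, with one counter per quota, we can replay all completed rounds on each point as it arrives. This determines whether the point is stored and, if it is not, its current class.

Pass $t+1$ replays the rounds before $t$. It counts the numbers $n_b$ for round $t$ and draws the samples by reservoir sampling. Pass $T+2$ replays all rounds and outputs each unstored point on arrival. At the end of that pass, the stored points are rounded and output. The memory used is $\theta^{-O(1)}\cdot\mathrm{poly}$, as claimed in Theorems 1 and 2.
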